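# Sharp Equilibrium Counts and Convergence Rates for Logit Fictitious Play in 2×n Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fictitious play with logit responses is known to converge when one of two players has two moves, provided that the equilibria are finite in number. We ask how many equilibria there can be. We prove a rule of signs which shows that, at every smoothing level, a $2\times n$ game has at most $2n-1$ logit equilibria, counted with multiplicity. Conversely, every list of interior mixed strategies of the two-move player whose length is odd and at most $2n-1$ is the equilibrium list of an identical interest $2\times n$ game. For $n\ge2$, it follows that each continuous-time trajectory converges at rate $O(t^{-1/(2n-2)})$, and that discrete-time play converges almost surely at rate $O((\log k)^{-1/(2n-2)})$. Both rates are attained. We also construct $n\times n$ games with at least $3^{n-1}$ logit equilibria.

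**Index Terms**—Convergence rate, fictitious play, logit equilibrium, rule of signs.

## I. OVERVIEW

Fictitious play (FP) goes back to Brown [4]. Each player keeps a running average of the opponent's moves and responds to that average. In the smoothed version studied here, the response is a logit choice, and the rest points are the logit equilibria of McKelvey and Palfrey [15].

For games with a two-move player, convergence has usually been proved under a hypothesis on the number of equilibria. Smoothed $2\times2$ games were treated in 1993 assuming a unique equilibrium [9], and in 1999 assuming countably many [2]. In 2004, Shamma and Arslan [20] treated smoothed $2\times n$ games assuming finitely many. The unsmoothed nondegenerate case is due to Berger [3]. Reference [20] also studies the players' total "opportunity for improvement," an energy function taken from [10]. This energy decays exponentially in zero-sum games. In identical interest games it is shown to be integrable, with no rate given.

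This note asks how many equilibria a smoothed $2\times n$ game can have. Finiteness follows from analyticity, so the issue is the number, which turns out to govern the missing rate as well. For $n=2$, the maximum is three [13]. For larger games, there are conditions for uniqueness [6], [23], but we know of no sharp count. Fewnomial theory [12] gives a bound exponential in $n^2$, and a direct use of Rolle's theorem gives one of order $n^2$.

We show that the maximum is $2n-1$, and we determine all equilibrium lists that occur for the two-move player. For comparison, an unsmoothed nondegenerate $2\times n$ game has at most $n+1$ Nash equilibria [11], [22]. The upper bound comes from a rule of signs. The signs are those that decide, in [20], whether a $2\times2$ game is handled by a Lyapunov argument or by an integrability argument. The closest analogue we know is that a mixture of $n$ Gaussians of equal variance on the line has at most $n$ modes [5]. That statement concerns (3) below with $a=b$ and with $L$ replaced by a linear function.

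Because the count includes multiplicities, it yields rates. For $n\ge2$, the energy along each trajectory is $O(t^{-2-1/(n-1)})$ and the distance to the limit is $O(t^{-1/(2n-2)})$. A game built from Gaussian quadrature attains both orders.

Section II fixes the model. Section III counts and prescribes equilibria, and Section IV derives the rates. Section V gives lower bounds when both players have more moves. Section VI concludes.

**Notation**

- $\Delta(n)$ is the probability simplex in $\mathbb R^n$, and $-i$ is the opponent of player $i$.
- $\mathcal H(p)=-\sum_jp_j\log p_j$, and $\sigma(v)_j=e^{v_j}/\sum_le^{v_l}$.
- $N=(1,-1)^T$.
- $\Lambda(x)=x\log x+(1-x)\log(1-x)$, and $L(x)=\Lambda'(x)=\log\frac{x}{1-x}$.
- $\phi(y)=e^y/(1+e^y)$ is the inverse of $L$.
- $A\sim B$ means $A/B\to1$. $A\asymp B$ means that $A/B$ eventually lies between two positive constants.

## II. SETUP

### A. Static Game

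Player $\mathcal P_i$, $i=1,2$, has $m_i$ moves and utility
$$\mathcal U_i(p_i,p_{-i})=p_i^TM_ip_{-i}+\tau\mathcal H(p_i).$$
The smoothing level $\tau>0$ is arbitrary and fixed throughout. The best response is $\beta_i(p_{-i})=\sigma(M_ip_{-i}/\tau)$. An *equilibrium* is a pair $q^*$ with $q_i^*=\beta_i(q_{-i}^*)$ for both players. The game has *identical interests* if $M_1=M_2^T$.

The opportunity for improvement of $\mathcal P_i$ is
$$V_i=\max_p\,\mathcal U_i(p,q_{-i})-\mathcal U_i(q_i,q_{-i})=\tau\sum_jq_{i,j}\log\frac{q_{i,j}}{\beta_i(q_{-i})_j},$$
and $V_{12}=V_1+V_2$.

### B. Discrete-Time and Continuous-Time FP

At round $k$, the players draw vertices $\mathbf v_i(k)$ of their simplices. Given the past, these are independent with means $\beta_i(q_{-i}(k))$. *Discrete-time FP* is the recursion
$$q_i(k+1)=q_i(k)+\frac{\mathbf v_i(k)-q_i(k)}{k+1}.\tag{1}$$
*Continuous-time FP* is
$$\dot q_i=\beta_i(q_{-i})-q_i.\tag{2}$$

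### C. Reduction for 2×n Games

Until Section V, $m_1=2$ and $m_2=n$. Write $q_1=(x,1-x)^T$ and
$$a=M_1^TN/\tau,\qquad b=M_2N/\tau,\qquad w_j=e^{(M_2)_{j2}/\tau}.$$
Every triple $(a,b,w)$ with $w>0$ comes from a game. If $a=b$, it comes from an identical interest game. Put
$$Z(x)=\sum_jw_je^{b_jx},\qquad g(x)=\frac1{Z(x)}\sum_ja_jw_je^{b_jx}.$$
Then $\beta_2(q_1)_j=w_je^{b_jx}/Z(x)$, and the first entry of $\beta_1(q_2)$ is $\phi(a^Tq_2)$. Hence equilibria correspond one-to-one to the zeros in $(0,1)$ of
$$f(x)=g(x)-L(x).\tag{3}$$
The *multiplicity* of an equilibrium is that of the zero. The *equilibrium list* consists of the zeros of $f$, repeated according to multiplicity. Since $f$ is analytic, with $f(0+)=+\infty$ and $f(1-)=-\infty$, this list is finite and has odd length.

As in [20], the pair $u=(x,y)$ with $y=a^Tq_2$ obeys a planar system under (2):
$$\dot u=G(u),\qquad G(x,y)=\big(\phi(y)-x,\ g(x)-y\big).\tag{4}$$

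## III. THE EQUILIBRIA OF 2×n GAMES

### A. A Rule of Signs

Number the moves of $\mathcal P_2$ so that $b_1\le\dots\le b_n$. Call two moves $j<l$ *aligned* if
$$(a_l-a_j)(b_l-b_j)>0.$$
For the $2\times2$ subgame on these moves, this is the condition $(N^TM_1N)(N^TM_2N)>0$ of [20]. The *span* $r$ of the game is the largest number of distinct values of $b$ in an interval $(b_j,b_l]$ with $j,l$ aligned. If no pair is aligned, set $r=0$. In all cases $r\le n-1$.

**Theorem 3.1:** A $2\times n$ game of span $r$ has at most $2r+1\le2n-1$ equilibria, counted with multiplicity.

We need Laguerre's form of Descartes' rule, and include its short proof.

**Lemma 3.1 (see [18, Part V]):** Suppose that $\nu$ points cut $\mathbb R$ into intervals on which a measurable function $D$ is alternately nonnegative and nonpositive, and that $D$ is not almost everywhere zero. Suppose that $\hat D(z)=\int D(s)e^{sz}ds$ converges absolutely on an open interval $I$. Then $\hat D$ has at most $\nu$ zeros in $I$, counted with multiplicity.

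*Proof:* The case $\nu=0$ is clear. If $s_0$ is a cut point, then $e^{s_0z}\frac{d}{dz}\big(e^{-s_0z}\hat D(z)\big)$ is the transform of $(s-s_0)D(s)$, which needs only $\nu-1$ cuts. Apply induction and Rolle's theorem. ■

*Proof (Theorem 3.1):* We divide out one zero of $f$ and write the quotient as the transform of a piecewise convex function.

Fix a zero $c$, and write $x=c+z$ with $-c<z<1-c$. Let
$$\pi_j=\frac{w_je^{b_jc}}{Z(c)},\qquad \delta_j=\pi_j\big(a_j-L(c)\big).$$
Then $\sum_j\delta_j=f(c)=0$, and
$$\frac{Z(x)}{Z(c)}f(x)=\sum_j\delta_je^{b_jz}-\big(L(c+z)-L(c)\big)\sum_j\pi_je^{b_jz}.\tag{5}$$

The step function $S(s)=\sum_{j:\,b_j<s}\delta_j$ vanishes outside $[b_1,b_n]$. Integrating term by term gives
$$\sum_j\delta_je^{b_jz}=-z\int S(s)e^{sz}ds.$$
Next, by Tonelli's theorem,
$$L(c+z)-L(c)=z\int_c^\infty\frac{d\lambda}{\lambda(\lambda+z)}+z\int_{1-c}^\infty\frac{d\lambda}{\lambda(\lambda-z)}=z\int K(s)e^{sz}ds,$$
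where
$$K(s)=\begin{cases}\displaystyle\int_c^\infty e^{-\lambda|s|}\,\frac{d\lambda}{\lambda},&s<0,\\[3mm]\displaystyle\int_{1-c}^\infty e^{-\lambda s}\,\frac{d\lambda}{\lambda},&s>0.\end{cases}$$
Substitution in (5) yields the absolutely convergent representation
$$\frac{Z(x)}{Z(c)}f(x)=-z\hat D(z),\qquad D(s)=S(s)+\sum_j\pi_jK(s-b_j).\tag{6}$$

The function $K$ is positive and convex on each open half-line. Thus $D>0$ outside $[b_1,b_n]$. Call an open interval between consecutive distinct values of $b$ a *gap*. On a gap, $S$ is constant and $D$ is convex. The part of the gap where $D<0$ is therefore an interval, and it is empty unless $S<0$ there.

Suppose that $S<0$ on some gap. Since the $\delta_j$ sum to zero, some negative $\delta_j$ has $b_j$ to the left of the gap, and some positive $\delta_l$ has $b_l$ to its right. Take the first index $j$ with $\delta_j<0$ and the last index $l$ with $\delta_l>0$. Every gap with $S<0$ then lies in $[b_j,b_l]$. Moreover, $a_j<L(c)<a_l$, so $j$ and $l$ are aligned. Hence there are at most $r$ such gaps.

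It follows that $D$ changes sign at most $2r$ times. Lemma 3.1 and (6) give at most $2r+1$ zeros of $f$. ■

### B. Prescribing the Equilibria

Parity and Theorem 3.1 are the only restrictions on the equilibrium list.

**Theorem 3.2:** A list $x_1\le\dots\le x_d$ in $(0,1)$ is the equilibrium list of some $2\times n$ game if and only if $d$ is odd and $d\le2n-1$. The game can be chosen to have identical interests and span $(d-1)/2$.

The proof starts from the case in which all the points coincide. That case is solved by matching moments, a device used for Curie–Weiss models in [8]. The next lemma supplies the measure whose moments we match.

**Lemma 3.2:** There is a probability measure $\mu$ on $\mathbb R$, with infinite support, such that
$$\int e^{sz}d\mu(s)=e^{\Lambda(1/2+z)-\Lambda(1/2)},\qquad |z|<1/2.$$

*Proof:* We have $\Lambda'(1/2)=0$ and $\Lambda''(1/2+z)=\int e^{sz}e^{-|s|/2}ds$. Therefore
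$$\Lambda(1/2+z)-\Lambda(1/2)=\int(e^{sz}-1-sz)\frac{e^{-|s|/2}}{s^2}\,ds.$$
By the Lévy–Khintchine formula, this is the logarithm of the moment generating function of a nondegenerate infinitely divisible law. Every such law has unbounded support [19, Secs. 8, 24, 25]. ■

*Proof (Theorem 3.2):* Necessity has been shown. Replacing a move by copies that share its weight $w_j$ changes neither $f$ nor the span. So it suffices to treat $d=2n-1$. For $n=1$, take $a_1=b_1=L(x_1)$.

Let $n\ge2$. We seek a game with $a=b$ and with $(b,w)$ in
$$\Omega=\{(b,w):\ b_1<\dots<b_n,\ w\in\operatorname{Int}\Delta(n)\}.$$
This is an open set of dimension $d$, and all such games have span $n-1$. With $h_s(x)=(s-L(x))e^{sx}$, we have
$$Zf=\sum_jw_jh_{b_j}.$$

For $\theta\in[0,1]$, use the nodes $x_i^\theta=(1-\theta)/2+\theta x_i$. Write $h[i,l]$ for the divided difference of a function $h$ at $x_i^\theta,\dots,x_l^\theta$, with derivatives used at repeated nodes. Define
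$$\Psi_\theta(b,w)=\Big(\sum_jw_jh_{b_j}[1,l]\Big)_{l=1,\dots,d}.$$
This map is continuous in all its arguments. It vanishes exactly when $f$ vanishes at the nodes, with their multiplicities. We find a zero of $\Psi_1$ by degree theory.

*Step 1: $\Psi_0$ has exactly one zero, which is nondegenerate.* Let $\pi_j=w_je^{b_j/2}/Z(1/2)$. The change of variables $(b,w)\mapsto(b,\pi)$ is a diffeomorphism of $\Omega$. Put
$$P(z)=\sum_j\pi_je^{b_jz}-\int e^{sz}d\mu(s).$$
Since $Zf=Z'-LZ$, Lemma 3.2 gives
$$(Zf)(1/2+z)=Z(1/2)\big(P'(z)-L(1/2+z)P(z)\big).$$
Also $P(0)=0$. Hence $\Psi_0/Z(1/2)$ is a constant invertible triangular matrix times the vector
$$\Big(\sum_j\pi_jb_j^{\,l}-\int s^l\,d\mu(s)\Big)_{l=1,\dots,2n-1}.\tag{7}$$
A probability measure with finite moments and infinite support has exactly one $n$-point quadrature rule that is exact through degree $2n-1$. This is the Gaussian rule, and its weights are positive [21, Sec. 3.4]. So (7) has exactly one zero in $\Omega$.

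A tangent vector $(b',\pi')$ in the kernel of the Jacobian of (7) satisfies
$$\sum_j\big(\pi_j'\,p(b_j)+\pi_jb_j'\,p'(b_j)\big)=0$$
for every polynomial $p$ of degree at most $2n-1$. By Hermite interpolation, the vector is zero.

*Step 2: the zeros of $\Psi$ form a compact subset of $\Omega\times[0,1]$.* The Hermite–Genocchi formula states that
$$h[i,l]=\mathbb E\,h^{(l-i)}(X_{il})/(l-i)!,$$
where $X_{il}$ is a convex combination of the nodes $i,\dots,l$ with uniformly distributed weights. All nodes lie in a fixed compact subinterval of $(0,1)$. So, uniformly in $\theta$, as $|s|\to\infty$,
$$h_s[i,l]=(1+o(1))\,\frac{s^{l-i+1}}{(l-i)!}\,\mathbb E\,e^{sX_{il}}.\tag{8}$$
Adding a node on the right increases $X_{il}$ stochastically, and adding one on the left decreases it. Consequently,
$$\begin{aligned}h_s[i,l]&=o\big(h_s[i,l+1]\big)&&\text{as }s\to+\infty,\\ h_s[i,l]&=o\big(|h_s[i-1,l]|\big)&&\text{as }s\to-\infty.\end{aligned}\tag{9}$$

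Take a sequence of zeros of $\Psi$. Along it,
$$\sum_jw_jh_{b_j}[i,l]=0\qquad\text{for all }i\le l.\tag{10}$$
Pass to a subsequence on which $\theta$ converges and each $b_j$ converges in $[-\infty,\infty]$. Call $j$ *near* if its limit is finite, and *far* otherwise.

Since $d-1$ is even, (8) shows that $h_{b_j}[2,d]$ and $h_{b_j}[1,d-1]$ are eventually positive for every far $j$. By (10), some index is near. Rescale $w$ so that the near weights sum to one, and pass to a subsequence on which they converge. The near part of $\sum_jw_jh_{b_j}$ then converges, locally uniformly with all derivatives, to a function $F$. Let $n'\ge1$ be the number of distinct finite limits of the $b_j$ that carry positive limiting weight. By Theorem 3.1, $F$ has at most $2n'-1$ zeros. There are three cases.

- *Far indices escape in both directions.* Then $n'\le n-2$. By positivity and (10), the terms $w_jh_{b_j}[2,d]$ and $w_jh_{b_j}[1,d-1]$ are bounded for each far $j$. If $b_j\to+\infty$, then (9) gives $w_jh_{b_j}[2,l]\to0$ for $2\le l\le d-1$. If $b_j\to-\infty$, it gives $w_jh_{b_j}[i,d-1]\to0$ for $2\le i\le d-1$. Either way, Newton's formula shows that the polynomial interpolating $w_jh_{b_j}$ at nodes $2,\dots,d-1$ tends to zero. Thus $F$ vanishes at the limits of these $2n-3$ nodes, with multiplicities. This contradicts $2n'-1\le2n-5$.

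- *Far indices exist and escape in one direction.* Then $n'\le n-1$. The far terms $w_jh_{b_j}[1,d]$ share a sign, so they are bounded by (10). The same reasoning shows that $F$ vanishes at the first $d-1$ or the last $d-1$ limiting nodes. This gives $2n-2>2n'-1$ zeros, again a contradiction.

- *All indices are near.* Then $F$ has at least $2n-1$ zeros, so $n'=n$. The limit of $(b,w)$ lies in $\Omega$.

Only the last case occurs, which proves compactness.

Choose a bounded open set, with closure in $\Omega$, that contains the zeros of every $\Psi_\theta$. By Step 1 and homotopy invariance, $\Psi_1$ has degree $\pm1$ on this set, so it has a zero. The resulting $f$ vanishes on the prescribed list. Theorem 3.1 leaves no room for further zeros or higher multiplicities. ■

## IV. CONVERGENCE RATES IN 2×n GAMES

### A. Upper Bounds

**Theorem 4.1:** In a $2\times n$ game of span $r\ge1$, every solution of (2) converges to an equilibrium $q^*$, and
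$$|q(t)-q^*|=O\big(t^{-1/(2r)}\big),\qquad V_{12}(t)=O\big(t^{-2-1/r}\big).$$
Almost surely, (1) converges to an equilibrium $q^*$, and
$$|q(k)-q^*|=O\big((\log k)^{-1/(2r)}\big).$$
If $r=0$, the distances are $O(e^{-\delta t})$ and, almost surely, $O(k^{-\delta})$ for some $\delta>0$. The limit and the constants may depend on the trajectory.

We first record convergence, and then describe the approach to the limit.

**Lemma 4.1:** The pair $u=(x,y)$ converges to a zero of $G$ under (2), and does so almost surely under (1).

*Proof:* The rectangle $Q=[0,1]\times[\min_ja_j,\max_ja_j]$ is forward invariant. On it, define the continuous function
$$W=\frac{V_1}\tau-\int_{1/2}^xf=\log(1+e^y)-xy+\Lambda(x)-\int_{1/2}^xf.$$
Solutions of (4) in $Q$ have $0<x<1$ for $t>0$, and
$$\dot W=-2\big(y-L(x)\big)\big(\phi(y)-x\big)\le0.$$
If $W$ is constant on a time interval, then $\dot x=0$ and $y=L(x)$ there, so the solution is at rest. Thus $W$ strictly decreases along nonconstant solutions. Since $G$ has finitely many zeros, LaSalle's principle gives the first claim.

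Under (1), $u(k)$ stays in $Q$ and is a stochastic approximation of (4), with steps $1/(k+1)$ and bounded martingale difference noise. Such a process converges almost surely to a zero of the vector field when the field is Lipschitz, has finitely many zeros, and admits a strict Lyapunov function [1, Props. 4.1, 4.2, Cor. 6.6]. ■

**Lemma 4.2:** Let $c$ be a zero of $f$ of multiplicity $d$, with $f(x)\sim\gamma(x-c)^d$, and let $\alpha=c(1-c)$. Let $u(t)$ be a Lipschitz curve that converges to $u^*=(c,L(c))$ and satisfies
$$\dot u=G(u)+O(e^{-t/3})\tag{11}$$
almost everywhere. Then one of the following holds.

1. $|u(t)-u^*|=O(e^{-\delta t})$ for some $\delta>0$.
2. $d\ge2$, and
$$|x-c|\sim\Big(\frac{(d-1)\alpha|\gamma|}2\,t\Big)^{-1/(d-1)},\qquad \phi(y)-x\sim\frac\alpha2f(x).$$

*Proof:* The Jacobian of $G$ at $u^*$ has eigenvalues $-1\pm\sqrt{1+\alpha f'(c)}$. If $d=1$, it is hyperbolic. In that case $u-u^*$ solves a linear system with forcing $O(e^{-t/3})$, whose coefficient matrix converges to a hyperbolic matrix. Such a system has an exponential dichotomy [7, Lecture 4], so its bounded solutions decay exponentially.

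Let $d\ge2$. We use a comparison argument of the type in [16]. Put $v=\phi(y)-x$, and write $f$ for $f(x(t))$. We have $\phi'(y)\to\alpha$ and $y-L(x)=(1/\alpha+o(1))v$. Hence
$$\dot x=v+O(e^{-t/3}),\qquad \dot v=(\alpha+o(1))f-(2+o(1))v+O(e^{-t/3}).$$
Define $\rho=|v-\alpha f/2|+Ce^{-t/3}$, with $C>0$ large. Because $f'(x)\to0$, for almost all large $t$,
$$\dot\rho\le-\rho/4+o(1)|f|,\qquad |\dot f|\le o(1)\big(\rho+|f|\big).\tag{12}$$

If $|f|\le\rho$ for all large $t$, then $\rho$ decays exponentially. So do $f$, $v$, and $x-c$, which gives alternative 1).

Otherwise, $\chi=\rho/|f|$ is less than one at arbitrarily late times. While $\chi\le1$, (12) gives
$$\dot\chi\le-\chi/4+o(1).$$
Starting late enough, $\chi$ stays below one and tends to zero. Thus $x-c$ keeps its sign, and $\dot x\sim v\sim\alpha f/2$. The derivative of $|x-c|^{1-d}$ therefore tends to $\pm(d-1)\alpha|\gamma|/2$. The sign is positive because $x\to c$. Integration gives alternative 2). ■

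*Proof (Theorem 4.1):* Consider (2) with $r\ge1$. By Theorem 3.1, the limit has multiplicity $d\le2r+1$. Lemmas 4.1 and 4.2 give
$$x-c=O(t^{-1/(2r)}),\qquad \dot x=O(t^{-1-1/(2r)}).$$
These orders pass to $q_2-q_2^*$ and $\dot q_2$ through
$$\dot q_2=-(q_2-q_2^*)+O(|x-c|),\qquad \ddot q_2=-\dot q_2+O(|\dot x|).\tag{13}$$
Near the interior point $q^*$, relative entropy is comparable to squared distance. So $V_i$ lies between two positive multiples of $|\dot q_i|^2$, which proves the bound on $V_{12}$.

For (1), define the noise and its tail by
$$\xi_i(l)=\mathbf v_i(l)-\beta_i(q_{-i}(l)),\qquad R(k)=\sum_{l\ge k}\frac{\xi(l)}{l+1}.$$
Azuma's inequality and the Borel–Cantelli lemma give $R(k)=O(k^{-1/3})$ almost surely. Let $\tilde q(t)$ interpolate the values $q(k)+R(k)$ linearly at the times
$$t_k=\sum_{l=1}^k1/l=\log k+O(1).$$
On $(t_k,t_{k+1})$, the derivative of $\tilde q_i$ is exactly $\beta_i(q_{-i}(k))-q_i(k)$. Hence $\tilde q$ satisfies (2) with error $O(e^{-t/3})$, and its planar image $\tilde u$ satisfies (11). Apply Lemmas 4.1 and 4.2, and then the first equation of (13) with this extra error.

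If $r=0$, then $d=1$, so only the exponential alternative occurs. ■

### B. A Game That Attains the Bounds

For $n\ge2$, let $\Gamma_n$ be the identical interest game from Step 1 of the proof of Theorem 3.2. It has a unique equilibrium, at $x=1/2$, with multiplicity $2n-1$.

**Theorem 4.2:** In $\Gamma_n$, there is a constant $C_n>0$ with the following properties. For Lebesgue almost every initial condition of (2),
$$|x(t)-\tfrac12|\sim C_nt^{-1/(2n-2)},\qquad V_{12}(t)\asymp t^{-2-1/(n-1)}.$$
For every initial condition of (1), almost surely,
$$|x(k)-\tfrac12|\sim C_n(\log k)^{-1/(2n-2)}.$$

*Proof:* Under alternative 2) of Lemma 4.2, the claims follow from the preceding proof, with
$$C_n=\big((n-1)|\gamma|/4\big)^{-1/(2n-2)}.$$
It remains to exclude alternative 1). Here $u^*=(1/2,0)$, $\phi'(0)=1/4$, and $g'(1/2)=4$. In the coordinates
$$\zeta=x-\tfrac12+\tfrac y4,\qquad \omega=x-\tfrac12-\tfrac y4,$$
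system (4) reads
$$\dot\zeta=O(|u-u^*|^2),\qquad \dot\omega=-2\omega+O(|u-u^*|^2).\tag{14}$$

*Continuous time.* Suppose that two solutions of (4) converge exponentially, and that their initial points differ by a positive multiple of $(1,1)$. Both $\phi$ and $g=Z'/Z$ are increasing, so the difference $(X,Y)$ of the solutions stays positive. It satisfies
$$\dot X=\big(\tfrac14+O(e^{-\delta t})\big)Y-X,\qquad \dot Y=\big(4+O(e^{-\delta t})\big)X-Y.$$
The logarithmic derivative of $X+Y/4$ is therefore integrable. So $X+Y/4$ does not tend to zero, a contradiction.

The exponentially convergent initial points thus form a Borel set that meets each line of direction $(1,1)$ at most once. This set has zero area. The affine map $q\mapsto u$ has rank two, so its preimage is null as well.

*Discrete time.* Work on the event that $|\tilde u-u^*|=O(e^{-\delta t})$ for some $\delta>0$. The curve $\tilde u$ satisfies (14) with an extra error $O(e^{-t/3})$. Integrate the first equation from $t$ to $\infty$, and the second forward in time. This replaces $\delta$ by $\min(2\delta,1/3)$. After finitely many repetitions, we obtain $u(k)-u^*=O(k^{-1/3})$.

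Let $R_\zeta(k)$ be the image of $R(k)$ under the linear part of $\zeta$. Summing the recursion for $\zeta$ from $k$ to $\infty$ gives $\zeta(k)+R_\zeta(k)=O(k^{-2/3})$. Up to a null set, our event is therefore contained in
$$A=\{Y_k\to0\},\qquad Y_k=\sqrt k\,\big(\zeta(k)+R_\zeta(k)\big).$$

Let $\mathcal F_k$ be the history before round $k$, which determines $\zeta(k)$. Given $\mathcal F_k$, the variable $\sqrt kR_\zeta(k)$ has mean zero and a uniformly bounded fourth moment. Its conditional variance is bounded below, because the players draw independently and $\phi(y)$ stays away from $0$ and $1$. By the Paley–Zygmund inequality, there is an $\varepsilon>0$ such that $B_k=\{|Y_k|\ge\varepsilon\}$ satisfies
$$\Pr(B_k\mid\mathcal F_k)\ge\varepsilon\qquad\text{for all }k\ge1.$$
Since $\Pr(A\mid\mathcal F_k)\to\mathbf 1_A$ in $L^1$,
$$\Pr(A\cap B_k)\ge\varepsilon\Pr(A)+o(1).$$
The left side tends to zero by the definition of $A$. Hence $\Pr(A)=0$. ■

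The last argument is in the spirit of nonconvergence theorems for stochastic approximation [17].

*Example:* The measure $\mu$ is symmetric, with second moment $4$ and fourth moment $80$. Its three-point Gaussian rule has nodes $-\sqrt{20},0,\sqrt{20}$ and weights in the ratio $1:8:1$. Up to an additive constant, $\Gamma_3$ is
$$M_1=M_2^T=\tau\begin{pmatrix}-\sqrt5&\log8&\sqrt5\\ \sqrt5&\log8&-\sqrt5\end{pmatrix}.$$
Here $f(1/2+z)=-\frac{352}{15}z^5+O(z^7)$. Discrete-time FP therefore satisfies, almost surely,
$$|x(k)-\tfrac12|\sim\Big(\frac{15}{176\log k}\Big)^{1/4}.$$

## V. GAMES IN WHICH BOTH PLAYERS HAVE MORE MOVES

An unsmoothed nondegenerate $m\times n$ game has $O(n^{\lfloor m/2\rfloor})$ Nash equilibria for fixed $m$, and $O(2.6^n)$ when $m=n$ [11], [22]. Logit equilibria can exceed the first order for every $m\ge3$, and can exceed the second as well. The reason is that rarely played moves can carry several nearly independent two-move games.

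**Theorem 5.1:** Let $2\le m\le n$, and let $n_1,\dots,n_{m-1}$ be positive integers with sum $n-1$. There is an identical interest $m\times n$ game such that it, and every sufficiently close game, has at least
$$\prod_{i=1}^{m-1}(2n_i+1)$$
equilibria. In particular, some $n\times n$ games have at least $3^{n-1}$ equilibria. For fixed $m$, some $m\times n$ games have at least a constant times $n^{m-1}$.

*Proof:* For $T>0$, define
$$\psi_i(s)=s-n_i-\tfrac12+\sum_{j=1}^{n_i}\exp\big(-e^{T(s-j)}\big).$$
If $l<s<l+1$ with $l\in\{0,\dots,n_i\}$, then $\psi_i(s)\to s-l-1/2$ as $T\to\infty$. Fix $T$ so large that each $\psi_i$ alternates strictly in sign at the $2n_i+2$ points
$$\tfrac14,\ \tfrac34,\ \tfrac54,\ \dots,\ n_i+\tfrac34.$$

Give $\mathcal P_1$ the moves $0,\dots,m-1$. Give $\mathcal P_2$ a move $0$ and the moves $(i,j)$, where $1\le i<m$ and $1\le j\le n_i$. For small $\varepsilon>0$, let the common payoff be $\tau$ times the sum of the following terms:

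- $\log\varepsilon+T(n_i+1/2)$, if $\mathcal P_1$ plays $i\ge1$;
- $\log(\varepsilon T)+Tj$, if $\mathcal P_2$ plays $(i,j)$;
- $-e^{-Tj}/\varepsilon$, if $\mathcal P_1$ plays $i$ and $\mathcal P_2$ plays $(i,j)$ with the same $i$.

Write $q_{1,i}=\varepsilon e^{Ts_i}$ with $0\le s_i\le n_i+1$. Then $q_{1,0}=1-O(\varepsilon)$, and $q_2=\beta_2(q_1)$ has entries
$$q_{2,(i,j)}=\varepsilon Te^{Tj}\exp\big(-e^{T(s_i-j)}\big)\big(1+O(\varepsilon)\big).$$
The remaining equilibrium conditions are
$$\log\frac{q_{1,i}}{q_{1,0}}=\log\varepsilon+T\big(n_i+\tfrac12\big)-\frac1\varepsilon\sum_je^{-Tj}q_{2,(i,j)}.$$
They take the form $\psi_i(s_i)+O(\varepsilon)=0$, with errors that are continuous and uniform in $s$.

The sign-alternation points define $\prod_i(2n_i+1)$ boxes with disjoint interiors. For small $\varepsilon$, the $i$th equation has strictly opposite signs on the two faces of each box normal to the $i$th axis. The Poincaré–Miranda theorem gives a solution in the interior of each box. The strict signs persist under small changes of $M_1$ and $M_2$. ■

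## VI. CONCLUDING REMARKS

For logit FP in $2\times n$ games, the maximal number of equilibria and the maximal multiplicity of a single equilibrium are both $2n-1$. The latter fixes the worst-case convergence exponents. Identical interest games attain all of these extremes. In particular, the integrability of $V_{12}$ proved in [20] cannot be strengthened to a bound $O(t^{-2-\varepsilon})$ with one $\varepsilon>0$ valid for all identical interest games.

We do not claim that Theorem 5.1 is sharp for $m\ge3$. An upper bound there would also bound the number of nondegenerate solutions of an arbitrary system
$$\sum_{j=1}^nc_{ij}e^{b_j^Tz}=0,\qquad i=1,\dots,m-1,\quad z\in\mathbb R^{m-1}.$$
To see this, identify a large ball of values of $z$ affinely with part of $\operatorname{Int}\Delta(m)$. Choose $M_2$ so that $\beta_2(q_1)_j$ is proportional to $e^{b_j^Tz}$. Give $M_1$ a zero row and the rows $(\lambda c_{ij})_j$. For large $\lambda$, the implicit function theorem produces an equilibrium near each nondegenerate solution in the ball. A bound polynomial in $n$ for $3\times n$ games would therefore give a polynomial bound for fewnomial systems in two variables [12], [14]. To our knowledge, that problem is open.

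## REFERENCES

[1] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Springer, 1999, pp. 1–68.

[2] M. Benaïm and M. W. Hirsch, "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games Econ. Behavior*, vol. 29, pp. 36–72, 1999.

[3] U. Berger, "Fictitious play in 2×n games," *J. Econ. Theory*, vol. 120, pp. 139–154, 2005.

[4] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*. Wiley, 1951, pp. 374–376.

[5] M. Á. Carreira-Perpiñán and C. K. I. Williams, "On the number of modes of a Gaussian mixture," in *Scale Space Methods in Computer Vision*. Springer, 2003, pp. 625–640.

[6] L. Cianfanelli and G. Como, "On the stability of the logit dynamics in population games," arXiv:2307.03507, 2023.

[7] W. A. Coppel, *Dichotomies in Stability Theory*, Lecture Notes in Math., vol. 629. Springer, 1978.

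[8] R. S. Ellis and C. M. Newman, "Limit theorems for sums of dependent random variables occurring in statistical mechanics," *Z. Wahrsch. Verw. Gebiete*, vol. 44, pp. 117–139, 1978.

[9] D. Fudenberg and D. Kreps, "Learning mixed equilibria," *Games Econ. Behavior*, vol. 5, pp. 320–367, 1993.

[10] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, pp. 2265–2294, 2002.

[11] H. Keiding, "On the maximal number of Nash equilibria in an n×n bimatrix game," *Games Econ. Behavior*, vol. 21, pp. 148–160, 1997.

[12] A. G. Khovanskii, *Fewnomials*. Amer. Math. Soc., 1991.

[13] A. Kianercy and A. Galstyan, "Dynamics of Boltzmann Q learning in two-player two-action games," *Phys. Rev. E*, vol. 85, 041145, 2012.

[14] P. Koiran, N. Portier, and S. Tavenas, "On the intersection of a sparse curve and a low-degree curve: A polynomial version of the lost theorem," *Discrete Comput. Geom.*, vol. 53, pp. 48–63, 2015.

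[15] R. D. McKelvey and T. R. Palfrey, "Quantal response equilibria for normal form games," *Games Econ. Behavior*, vol. 10, pp. 6–38, 1995.

[16] F. Merle and H. Zaag, "Optimal estimates for blowup rate and behavior for nonlinear heat equations," *Comm. Pure Appl. Math.*, vol. 51, pp. 139–196, 1998.

[17] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[18] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.

[19] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, 1999.

[20] J. S. Shamma and G. Arslan, "Unified convergence proofs of continuous-time fictitious play," *IEEE Trans. Automat. Contr.*, vol. 49, pp. 1137–1142, 2004.

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[22] B. von Stengel, "New maximal numbers of equilibria in bimatrix games," *Discrete Comput. Geom.*, vol. 21, pp. 557–568, 1999.

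[23] T. Wang, "Sharp spectral thresholds for logit fixed points," arXiv:2605.15651, 2026.
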